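# Two Moments Are Better Than One: Dimension-Free Exploration for Imitation Learning from Features Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study imitation learning from features alone in discounted linear Markov decision processes (MDPs), where demonstrations reveal $d_r$ of the expert's features and leave the other $h$ hidden. Known interaction bounds grow polynomially with $d_r+h$. We ask whether the learner must pay for exploring the directions that it can see, and show that the answer depends on what it keeps from the demonstrations. With the first *two* moments of the observed features, a polynomial-time algorithm returns an $\varepsilon$-suboptimal stationary policy after $\tilde{\mathcal O}((h+1)^2\,\mathrm{poly}(H,W)/\varepsilon^2)$ episodes, where $H$ is the effective horizon and $W$ bounds the parameter norms. This bound is independent of $d_r$ and of the numbers of states and actions, and is optimal in $h$ and $\varepsilon$ up to logarithms. With only the first moment, even known exactly, $\Omega(\min\{d_r,(H/4)^{(h-1)/2}\})$ episodes are necessary.

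## 1 Introduction

Since Abbeel and Ng (2004), the standard summary of an expert in apprenticeship learning has been its expected feature vector, which determines its return under every linear reward (see also Syed and Schapire, 2007; Viano et al., 2024). Moulin, Neu and Viano (2025a) pointed out that this summary can be estimated without seeing states or actions. In their problem of *imitation learning from features alone*, demonstrations contain the reward features of a linear MDP but not its transition features. Their algorithm, FRA-IL, needs a dimension-free number of demonstrations and $\tilde{\mathcal O}(d^3H^{9/2}\varepsilon^{-2}\log|\mathcal A|)$ episodes, where $d$ counts all features. It uses the demonstrations only to choose rewards, and explores every direction whether or not the expert has used it. This seems wasteful when the observation is rich and little is hidden, as with a video that records a robot's motion but misses a few contact forces.

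We ask whether the cost of exploration can depend on the number $h$ of *hidden* features alone. We give three results.

- The mean and second-moment matrix of the observed features suffice to imitate any expert with $\tilde{\mathcal O}((h+1)^2\,\mathrm{poly}(H,W)/\varepsilon^2)$ episodes (Theorem 1). No coverage, eigenvalue-decay or expert-realizability assumption is needed.
- Every algorithm needs $\Omega(h^2H^2/\varepsilon^2)$ episodes, even with unlimited demonstrations (Theorem 8).
- The mean alone does not suffice (Theorem 9). For constant $H,W,\varepsilon$ and $h\approx\log_2d_r$, it leaves the learner needing $\Omega(d_r)$ episodes, against $\tilde{\mathcal O}(\log^2d_r)$ with two moments.

To our knowledge, this is the first guarantee for the problem that is independent of both the observed dimension and the number of actions. Its exponents in $H$ and $W$ are large, and we make no claim of practicality.

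The main technical idea is to shape the exploration bonus with the demonstrations. If the learner can reproduce all but a fraction $m$ of the expert's occupancy measure, then the feature mean of the missing part is almost contained in the top principal components of the demonstrations. Our bonus measures uncertainty only about these components, the expert's mean and the hidden directions. Its sum along any sequence of samples is $\tilde{\mathcal O}(h+1)$, and following it decreases $m$ geometrically.

## 2 Preliminaries

We first define the model and the learning problem, and then the objects used in the algorithm and its analysis.

### 2.1 Linear MDPs with hidden features

We consider an MDP with countable state space $\mathcal X$, finite action space $\mathcal A$, transition kernel $P$, reward $r\in[0,1]^{\mathcal X\times\mathcal A}$, initial distribution $\nu_0$ and discount factor $\gamma\in[1/2,1)$. Let $H=1/(1-\gamma)$. A policy $\pi$ has normalized discounted occupancy measure $\mu(\pi)$ and return $H\langle\mu(\pi),r\rangle$.

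**Assumption 1.** There is a known map $\varphi=(y,u):\mathcal X\times\mathcal A\to\mathbb R^{d_r}\times\mathbb R^h$ with $\|\varphi\|\le1$, and there are unknown $\psi$ and $w$, such that
$$P(x'|x,a)=\langle\varphi(x,a),\psi(x')\rangle,\qquad r(x,a)=\langle y(x,a),w\rangle .$$
For a known $W\ge1$, we have $\|w\|\le W$, and $Mv=\sum_{x}\psi(x)v(x)$ satisfies $\|Mv\|\le W\|v\|_\infty$ for all bounded $v$.

By duality, $\|M^\top\lambda\|_1\le W\|\lambda\|$. The bound on $M$ is the normalization of Jin et al. (2020), with a parameter $W$ in place of $\sqrt d$. In the model of Moulin et al. (2025a), $y$ consists of the reward features and $u$ of the transition features. Since $P$ may also depend on $y$, only the transition features that $y$ does not already contain need to be counted in $h$.

### 2.2 Imitation learning from features alone

Let $\pi_E$ be any stationary expert policy and $\mu_E=\mu(\pi_E)$. The learner receives $\tau_E$ independent copies of $y(X,A)$ with $(X,A)\sim\mu_E$. It may run $K$ episodes from $\nu_0$, observing states but no rewards, and may end an episode at any time. Its output is *$\varepsilon$-suboptimal* if its return is at least the expert's minus $\varepsilon$.

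We write $y_E=\mathbb E_{\mu_E}[y]$ and $\Sigma=\mathbb E_{\mu_E}[yy^\top]$, and denote the empirical versions by $\hat y$ and $\hat\Sigma$.

### 2.3 Stopped policies and partial occupancies

We allow policies to use an extra action $\bot$, which ends the episode and has $\varphi(x,\bot)=0$. Let $\varphi(x,\pi)=\sum_a\pi(a|x)\varphi(x,a)$. Let $\nu^\pi$ be the state occupancy of such a policy, which has mass at most one, and let $\lambda^\pi=\sum_x\nu^\pi(x)\varphi(x,\pi)$. For any vector $\lambda$, define
$$\nu[\lambda]=(1-\gamma)\nu_0+\gamma M^\top\lambda,\qquad R(\lambda,\pi)=\Big\|\lambda-\sum_x\nu[\lambda](x)\varphi(x,\pi)\Big\| .$$
The flow equations give $\nu^\pi=\nu[\lambda^\pi]$, so the *residual* $R(\lambda,\pi)$ vanishes at $\lambda=\lambda^\pi$.

For a finite signed measure $\rho$ on $\mathcal X\times\mathcal A$, define
$$\lambda(\rho)=\sum_{x,a}\rho(x,a)\varphi(x,a),\qquad \mathcal T\rho=\pi_E\circ\big((1-\gamma)\nu_0+\gamma P^\top\rho\big),$$
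where $(\pi\circ\nu)(x,a)=\nu(x)\pi(a|x)$. We call $\rho$ a *partial occupancy* if $0\le\rho\le\mathcal T\rho$. The map $\mathcal T$ is a monotone contraction with fixed point $\mu_E$, so every partial occupancy satisfies $\rho\le\mu_E$.

**Further notation.** We write $|\rho|$ for total mass and $\|v\|_A^2=v^\top Av$. The two blocks of a vector $\lambda$ are $\lambda_y$ and $\lambda_u$, and $\Lambda_y$ is the upper-left $d_r\times d_r$ block of a matrix $\Lambda$. We identify $\mathbb R^{d_r}$ with the subspace $u=0$. The letter $C$ denotes absolute constants that may change between occurrences.

## 3 Algorithm

### 3.1 Overview

The algorithm runs in epochs. It enters an epoch with an experiment whose data cover the feature mean of some partial occupancy of mass at least $1-m$. It then builds a new experiment for a smaller $m$.

**Searching for the partial occupancy.** The observed block of this feature mean is within $2m$ of $\hat y$, and we need it only to accuracy $m/\mathrm{poly}(H,W)$. Gradient descent reaches this relative accuracy in a number of steps that does not depend on $d_r$. The hidden block may lie anywhere in the unit ball, so we search for it with cutting planes.

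**Exploring one step further.** Each guess is converted into a policy. The learner follows that policy for a geometric number of steps and then plays the action with the largest bonus. Once a guess is good and the collected bonuses are small, the new data cover the partial occupancy extended by one more expert step.

### 3.2 Technical details

**Parameters.** For $\varepsilon,\delta\in(0,1]$ and a sufficiently large absolute constant $C_0$, set
$$\ell=C_0\log\frac{2(h+1)HW}{\varepsilon\delta},\quad \beta=W\ell^2,\quad \kappa=\lceil H^3W^2\ell^3\rceil,\quad J=\kappa^4,\quad N=2\lceil(h+1)\ell^2\rceil .$$
Let $m_e=(1-\frac1{2H})^e$, and let $E$ be the first index with $m_E\le\varepsilon/(8HW)$.

**Bonus design.** Let $\Pi_m$ be the orthogonal projection onto the eigenvectors of $\hat\Sigma$ with eigenvalue at least $m/\kappa^2$. Its rank is at most $\kappa^2/m$. With $\Gamma_m=\hat y\hat y^\top+m^2\Pi_m$ and $\Lambda\succeq I$, define
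$$b_{m,\Lambda}(\varphi)=\Big(\|\varphi\|^2_{\Lambda^{-1}}-\|y\|^2_{\Lambda_y^{-1}}\Big)+\frac{\|\Lambda_y^{-1}y\|^2_{\Gamma_m}}{D},\qquad D=m^2+\operatorname{tr}(\Gamma_m\Lambda_y^{-1}).\tag{1}$$
Both terms are positive semidefinite quadratic forms in $\varphi$, the first by the Schur complement formula.

**Probes and designs.** A *probe* is a pair of policies $(\pi,\pi')$. To execute it, draw $t\ge0$ with probability $(1-\gamma)\gamma^t$, follow $\pi$ for $t$ steps, and play one action from $\pi'$. Record the feature vector of that last step and the next state. If the episode has stopped, record the zero vector and an arbitrary state.

A *design* $\mathcal D$ is a list of probes. *Replaying* it means executing each probe once, independently. We write $\Sigma_{\mathcal D}$ for the expectation of $\sum_i\varphi_i\varphi_i^\top$ in a replay.

**Planning.** Given a guess $\lambda$ and a design of size $2n$, the routine $\mathrm{Plan}(\lambda)$ replays the design and shuffles the results uniformly, obtaining $(\varphi_i,X_i')_{i\le2n}$. It also draws $X_1^0,\dots,X_n^0\sim\nu_0$, and sets
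$$\Lambda'=I+\sum_{i\le2n}\varphi_i\varphi_i^\top,\qquad c_i=\langle\lambda,\Lambda'^{-1}\varphi_i\rangle .$$
It then runs $n$ steps of online gradient ascent (Fact 11) on the unit ball. Given the iterate $\theta_i$, the policy $\pi_i$ maximizes $\langle\theta_i,\varphi(x,a)\rangle$ over $a\in\mathcal A\cup\{\bot\}$, and the gradient is
$$f_i=\tfrac1n\big(\lambda-(1-\gamma)\varphi(X_i^0,\pi_i)\big)-2\gamma c_i\,\varphi(X_i',\pi_i).$$
The routine returns the stationary policy $\pi=\frac1n\sum_i\pi_i$, the vector $\bar\theta=\frac1n\sum_i\theta_i$, and the function $U=\frac1n\sum_i\langle\theta_i,\varphi(\cdot,\pi_i)\rangle$, which takes values in $[0,1]$.

**Search space.** Given $m$ and $\Lambda$, let $Q$ be the orthogonal projection onto $\{v\in\operatorname{range}\Pi_m:(\Lambda^{-1}v)_u=0\}$. Define
$$S=\{s\in\operatorname{range}Q:\|s\|\le2m\},\qquad Z=\{(v,u):v\in\operatorname{range}(\Pi_m-Q),\ \|v\|\le2m,\ \|u\|\le1\}.$$
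The span of $Z$ has dimension at most $2h$, and we run the cutting-plane method of Fact 12 in it. Queries outside $Z$ are answered with a hyperplane separating them from $Z$. If the method has halted or receives a cut orthogonal to $Z$, its last point in $Z$ is kept.

**Algorithm 1 (moment-guided exploration).** Start with $\Lambda=I$ and a design $\mathcal D$ of $2\kappa^2$ probes that always stop. For each epoch $e=0,\dots,E$:

1. Set $m=m_e$, $m'=m_{e+1}$, $q=\lceil\kappa^2/m'^2\rceil$, $\zeta=m/(2H^2)$, $\mathcal D^+=\emptyset$ and $\Lambda^+=I$. Compute $Q,S,Z$, and start the cutting-plane method at $z=0$.
2. Run $N$ *blocks*. Each block restarts gradient descent on $S$ at $s=0$, and performs $J$ *rounds* of (a)–(c), followed by (d).
   - (a) Set $\lambda=\hat y+z+s$ and $(\pi,\bar\theta,U)=\mathrm{Plan}(\lambda)$, using $\mathcal D$.
   - (b) Repeat $q$ times, with running index $i$. Set $b_i=b_{m',\Lambda^+}$. Execute the probe that follows $\pi$ and then maximizes $b_i$. Append this probe to $\mathcal D^+$, and add the recorded $\varphi_i\varphi_i^\top$ to $\Lambda^+$. Define
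   $$p_i=\min\{1,\zeta Jq\,b_i/8\},\qquad V_i(x)=\max_ap_i(\varphi(x,a)).$$
   - (c) Let $V$ be the average of these $q$ functions $V_i$, and let $F=U+V/(2HW)$. Replay $\mathcal D$ afresh, and from this replay compute $\widehat{MF}=(I+\sum_j\varphi_j\varphi_j^\top)^{-1}\sum_j\varphi_jF(X_j')$. With $0/0=0$, set
   $$g=\bar\theta-\gamma\widehat{MF}+\beta\Lambda^{-1}\lambda/\|\lambda\|_{\Lambda^{-1}},$$
   and update $s$ with the gradient $Qg$.
   - (d) Call the block *quiet* if its $Jq$ probes have $\sum_ib_i(\varphi_i)\le1$. In that case, let $\bar g$ be the block average of $g$, and update $z$ with the cut that keeps $\{z':\langle\bar g,z-z'\rangle\ge0\}$.
3. Replace $(\mathcal D,\Lambda)$ by $(\mathcal D^+,\Lambda^+)$.

Finally, estimate $\lambda_y^\pi$ for each policy $\pi$ of the last epoch from $\lceil\ell^3/m_E^2\rceil$ executions of the probe $(\pi,\pi)$. Output the policy whose estimate is closest to $\hat y$, with $\bot$ replaced by a fixed action.

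### 3.3 Discussion

**Computational complexity.** The number of arithmetic operations is polynomial in $K,\tau_E,d_r,h$ and $|\mathcal A|$. States are never enumerated. Actions are accessed only by maximizing linear and quadratic forms of $\varphi(x,\cdot)$.

**Relation with existing algorithms.** The functions $p_i$ are modeled on the ascension functions of Moulin et al. (2025a), which build on Brafman and Tennenholtz (2002) and Cassel and Rosenberg (2024). Optimizing over feature occupancies with a penalty on $\|\lambda\|_{\Lambda^{-1}}$ follows Neu and Okolo (2024), and coverage of a single feature mean goes back to Zanette et al. (2021). The planner is an instance of approachability through online learning (Abernethy et al., 2011). Truncated occupancies appear in Huang et al. (2023) and Golowich et al. (2023). The two terms of (1) are derivatives of the classical $D_s$- and weighted $A$-optimality criteria (Pukelsheim, 1993). The new steps are the choice of $\Gamma_m$ from the demonstrations and the proof that this choice suffices (Lemma 4).

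**Relation with existing guarantees.** In finite-horizon linear MDPs, one can imitate through reward-free exploration, at cost $\tilde{\mathcal O}(d^2H^5/\varepsilon^2)$ (Wagenmaker et al., 2022), or through concave-utility RL (Lin et al., 2026). Both routes depend on the full dimension. Sun et al. (2019) separate state-only imitation from RL, but assume expert realizability and pay polynomially in $|\mathcal A|$. Other ways of saving exploration use information that we lack: expert states and actions (Moulin et al., 2025b), expert queries (Viano et al., 2026), or offline transitions (Song et al., 2023).

## 4 Main Result and Analysis

**Theorem 1.** Suppose that Assumption 1 holds. Given $\tau_E=\lceil\ell^3\kappa^4/m_{E+1}^2\rceil=\tilde{\mathcal O}(H^{14}W^{10}/\varepsilon^2)$ demonstrations, Algorithm 1 uses
$$K=\tilde{\mathcal O}\left(\frac{(h+1)^2H^{33}W^{22}}{\varepsilon^2}\right)$$
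episodes. With probability at least $1-\delta$, its output is $\varepsilon$-suboptimal simultaneously for all rewards allowed by Assumption 1. Here $\tilde{\mathcal O}$ hides only powers of $\ell$, so neither bound depends on $d_r$, $|\mathcal X|$ or $|\mathcal A|$.

The constants $C$ below do not depend on $C_0$, so we may assume that $\sqrt\ell$ exceeds each of them. Every count in the algorithm is at most polynomial in $\ell$ and $(h+1)HW/\varepsilon$, and hence at most $\delta e^{\ell}/C$. We say *with high probability* for probability at least $1-Ce^{-\ell}$ given the past. A union bound over all such events costs at most $\delta$.

By Fact 10, with high probability,
$$\|\hat y-y_E\|\le m_{E+1}/\kappa^2,\qquad\|\hat\Sigma-\Sigma\|_F\le m_{E+1}/\kappa^2.\tag{2}$$
We assume (2) from now on. Besides $\|\hat y\|\le1$, $\hat\Sigma\succeq0$ and $\operatorname{tr}\hat\Sigma\le1$, it is the only property of the demonstrations that we use. Below, $m$ ranges over $m_0,\dots,m_{E+1}$. The lemmas are proved in Appendix A.

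### 4.1 Exploration bonuses

The two moments locate every large partial occupancy.

**Lemma 2.** Let $0\le\rho\le\mu_E$ and $|\rho|\ge1-m$. Then $\Delta=\lambda(\rho)_y-\hat y$ satisfies $\|\Delta\|\le2m$ and $\|(I-\Pi_m)\Delta\|\le3m/\kappa$.

The next two lemmas show that the bonuses have a small sum, and that small bonuses certify coverage.

**Lemma 3.** In every epoch, $\sum_ib_i(\varphi_i)\le C(h+1)\ell$.

**Lemma 4.** Let $0\le\rho\le\mu_E$, $|\rho|\ge1-m$ and $\Lambda\succeq I$. If $\langle\rho,b_{m,\Lambda}\rangle\le8m^2/\kappa^6$, then for an absolute constant $C_\star\ge1$,
$$\|\lambda(\rho)\|_{\Lambda^{-1}}\le C_\star m/\kappa,\qquad\operatorname{tr}(\Pi_m\Lambda_y^{-1})\le C_\star\kappa^2.\tag{3}$$

### 4.2 Controlling the error in one round

Call $(\mathcal D,\Lambda)$ *good at scale $m$* if both of the following hold:

- $|\mathcal D|=2n\ge2\kappa^2/m^2$ and $\Lambda\preceq2\Sigma_{\mathcal D}+6\ell I$;
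- (3) holds for some partial occupancy $\rho$ with $|\rho|\ge1-m$.

Suppose that an epoch starts with a good pair, and fix such a $\rho$ at that time. Write $\lambda^\star=\lambda(\rho)$ and $\nu^\star=\nu[\lambda^\star]$. With $\Delta$ as in Lemma 2, define
$$z^\circ=((\Pi_m-Q)\Delta,\lambda^\star_u)\in Z,\qquad s^\circ=Q\Delta\in S,\qquad\lambda^\circ=\hat y+z^\circ+s^\circ .$$
Lemma 2 gives $\|\lambda^\star-\lambda^\circ\|\le3m/\kappa$.

**Lemma 5.** In each round, with high probability,
$$R(\lambda,\pi)\le\langle\bar\theta-\gamma MU,\lambda-\lambda^\star\rangle+CW\ell^{3/2}\big(\|\lambda\|_{\Lambda^{-1}}+m/\kappa\big).$$

**Lemma 6.** In each round, with high probability, $\|Qg\|\le C\beta\kappa$ and
$$\frac{R(\lambda,\pi)}2+\frac{\langle\nu^\star-\nu^\pi,V\rangle}{2HW}\le\langle g,\lambda-\lambda^\circ\rangle+\frac{C\beta m}\kappa.$$

### 4.3 Extending the partial occupancy

A partial occupancy can be extended by one step while avoiding a set of poorly explored pairs.

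**Lemma 7.** Let $\rho$ be a partial occupancy with $|\rho|\ge1-m$, and let $B\subseteq\mathcal X\times\mathcal A$. There is a partial occupancy $\rho'\le\mathcal T\rho$ that vanishes on $B$ and satisfies $|\rho'|\ge1-\gamma m-H\,(\mathcal T\rho)(B)$.

### 4.4 Putting everything together

We show by induction that epoch $e$ starts with a pair that is good at scale $m_e$. For $e=0$, take $\rho=0$ and note that $\operatorname{tr}\Pi_1\le\kappa^2$. Now consider an epoch that starts with a good pair.

**Some quiet block has $\langle\bar g,z-z^\circ\rangle\le m/\kappa$.** Suppose not. We always have $\|\bar g\|\le G:=1+\beta+2\sqrt{2n}$. Within its span, $Z$ contains a ball of radius $m$ and lies in the centered ball of radius $3$. Hence every answer given to the cutting-plane method strictly separates its query from the set
$$z^\circ+\frac{m}{6G\kappa}(Z-z^\circ)\subseteq Z,$$
which contains a ball of radius $m^2/(6G\kappa)$. By Fact 12, there are at most $Ch\ell$ quiet blocks. By Lemma 3, at most $C(h+1)\ell$ blocks are not quiet. This contradicts the choice of $N$. (If $h=0$, then $Z=\{0\}$ and any quiet block will do.)

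**This block has small residuals and bonuses.** Index its rounds by $j$ and its probes by $i$. By Fact 11 and Lemma 6,
$$\frac1J\sum_j\langle g_j,s_j-s^\circ\rangle\le\frac{Cm\beta\kappa}{\sqrt J}=\frac{C\beta m}\kappa .$$
Since the block is quiet, $\sum_ip_i(\varphi_i)\le\zeta Jq/8$. The conditional mean of $p_i(\varphi_i)$ is $\langle\nu^\pi,V_i\rangle$, where $\pi$ is the policy of its round. The scalar case of Lemma 13, applied to every block, therefore gives
$$\sum_i\langle\nu^\pi,V_i\rangle\le\zeta Jq/4+5\ell\le\zeta Jq/2 .$$
Average the main inequality of Lemma 6 over the block, using $\lambda_j-\lambda^\circ=(z-z^\circ)+(s_j-s^\circ)$, and multiply by $2HW$. With $R_j$ the residual of round $j$, this yields
$$\frac{HW}J\sum_jR_j+\frac1{Jq}\sum_i\langle\nu^\star,V_i\rangle\le\frac\zeta2+\frac{CHW\beta m}\kappa\le\zeta.\tag{4}$$

**The next pair is good.** All terms on the left of (4) are nonnegative, so some $i$ has
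$$\langle\mathcal T\rho,p_i\rangle\le\langle\nu^\star,V_i\rangle\le\zeta .$$
Apply Lemma 7 with $B=\{p_i=1\}$. The resulting $\rho'$ has mass at least $1-\gamma m-H\zeta=1-m'$, and
$$\langle\rho',b_i\rangle=\frac8{\zeta Jq}\langle\rho',p_i\rangle\le\frac8{Jq}\le\frac{8m'^2}{\kappa^6}.$$
Lemma 4 gives (3) at scale $m'$ for $\rho'$ and the value of $\Lambda^+$ just before probe $i$. These bounds persist as $\Lambda^+$ grows. The final matrix satisfies $\Lambda^+\preceq2\Sigma_{\mathcal D^+}+6\ell I$ by Lemma 13, and $|\mathcal D^+|=NJq$ is even and large enough. This completes the induction.

**The output is $\varepsilon$-suboptimal.** Take $m=m_E$. By (4), some round of the last epoch has $HW\,R(\lambda,\pi)\le m$. Inequality (5) in Appendix A.5 gives $\|\lambda^\pi-\lambda\|\le m$. Every guess has $\|\lambda_y-\hat y\|\le4m$, so $\|\lambda_y^\pi-\hat y\|\le5m$.

The final estimates are accurate to within $m$ by Fact 10. The selected policy $\pi$ therefore satisfies $\|\lambda_y^\pi-y_E\|\le8m$, and
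$$H\langle w,y_E-\lambda_y^\pi\rangle\le8HWm\le\varepsilon .$$
Replacing $\bot$ by an action can only increase the return, since $r\ge0$.

**Counting episodes.** Epoch $e$ uses $NJ(5n+q)\le CN^2\kappa^{10}/m_e^2$ episodes, and the final evaluation uses fewer than the last epoch. Since $\sum_em_e^{-2}\le CH^3W^2/\varepsilon^2$, the bound on $K$ follows. ∎

## 5 Lower bounds

Both bounds below hold even if the reward is known, the expert is deterministic and optimal, and episodes have unlimited length. They are proved in Appendix B.

**Lower bound for all algorithms.** The first result adapts the standard linear-bandit construction (cf. Wagenmaker et al., 2022) so that the demonstrations carry no information. It strengthens the $\Omega(dH^2/\varepsilon^2)$ bound of Moulin et al. (2025a).

**Theorem 8.** Let $h\ge1$, $d_r\ge3$, $W=3$ and $\varepsilon\le H/32$. Consider any algorithm that knows the law of $y$ under $\mu_E$ and uses $K\le h^2H^2/(2816\,\varepsilon^2)$ episodes. On some instance, its expected suboptimality is at least $2\varepsilon$.

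Together with Theorem 1 for $\delta=\varepsilon/H$, this shows that for fixed $H$ and $W\ge3$ the minimax number of episodes is $\tilde\Theta(h^2/\varepsilon^2)$, uniformly over $d_r\ge3$.

**Lower bound for algorithms that use only the mean.**

**Theorem 9.** Let $h\ge2$, $d_r\ge5$, $W=20$ and $A=\min\{d_r-3,\lceil(H/4)^{(h-1)/2}\rceil\}$. Consider any algorithm whose only information about the expert is $y_E$, and which uses $K\le A/2-1$ episodes. On some instance with three states, its expected suboptimality is at least $H/4$.

The theorem applies to any method that must succeed whenever its input is close to $y_E$, which is the form of the usual feature-matching guarantees. In the construction, the expert's action contributes opposite features in two states, and these cancel in the mean. The hidden features keep the transition probabilities valid.

For $H=16$ and $h=\lceil\log_2d_r\rceil+1$, Theorem 9 requires $\Omega(d_r)$ episodes, whereas Theorem 1 with $\varepsilon=1$ needs $\tilde{\mathcal O}(\log^2d_r)$. The exact mean can thus be exponentially less useful than approximations of the first two moments.

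## 6 Concluding remarks

**On the tightness of the bounds.** The dependence on $h$ and $\varepsilon$ is settled up to logarithms, but the right exponents of $H$ and $W$ remain open. Theorem 1 improves on FRA-IL when $d_r$ is large relative to $h$, $H$ and $W$. It gives no improvement when $W$ is of order $\sqrt{d_r}$, and it needs a factor $\mathrm{poly}(H,W)$ more demonstrations.

**On the role of resets.** We let the learner end its episodes. Suppose instead that the environment resets with probability $1-\gamma$ at each step, as in Moulin et al. (2025a). A probe can then draw $t$ uniformly from $\{0,\dots,\lceil2H\ell\rceil\}$ and retry unless the episode survives $t+1$ transitions, playing arbitrarily after a stop. The accepted $t$ is geometric up to total variation $e^{-2\ell}$, and each probe costs $\mathcal O(\ell)$ episodes on average.

## Appendix A. Omitted proofs from Section 4

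### A.1 Proof of Lemma 2 (localization)

Let $\sigma=\mu_E-\rho$, so that $0\le\sigma\le\mu_E$ and $|\sigma|\le m$. Then $\Delta=(y_E-\hat y)-\lambda(\sigma)_y$, which gives the first bound. For a unit vector $v\in\mathbb R^{d_r}$ with $\Pi_mv=0$, Cauchy–Schwarz and (2) give
$$\langle v,\lambda(\sigma)_y\rangle^2\le m\,v^\top\Sigma v\le2m^2/\kappa^2 .$$
Adding $\|y_E-\hat y\|\le m/\kappa$ gives the second bound. ∎

### A.2 Proof of Lemma 3 (sum of bonuses)

Write $\Lambda$ for $\Lambda^+$, and let $\Psi=\log\det\Lambda-\log\det\Lambda_y-\log D$, with $D$ as in (1) at scale $m'$. Adding $\varphi\varphi^\top$ to $\Lambda$ increases the difference of log-determinants by
$$\log\frac{1+\|\varphi\|^2_{\Lambda^{-1}}}{1+\|y\|^2_{\Lambda_y^{-1}}}\ge\frac12\Big(\|\varphi\|^2_{\Lambda^{-1}}-\|y\|^2_{\Lambda_y^{-1}}\Big).$$
By the Sherman–Morrison formula, it decreases $D$ by at least $\frac12\|\Lambda_y^{-1}y\|^2_{\Gamma_{m'}}$. Hence probe $i$ increases $\Psi$ by at least $b_i(\varphi_i)/2$.

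The ratio $\det\Lambda/\det\Lambda_y$ is the determinant of an $h\times h$ Schur complement with eigenvalues in $[1,1+NJq]$. Also, $m'^2\le D\le2+\kappa^2$. The total increase of $\Psi$ is thus at most $C(h+1)\ell$. ∎

### A.3 Proof of Lemma 4 (coverage)

Write $\Pi=\Pi_m$, $k=\kappa^2/m$ and $\omega=8m^2/\kappa^6$. Let
$$v=\lambda(\rho)_y,\qquad\alpha=\|v\|_{\Lambda_y^{-1}},\qquad t=\operatorname{tr}(\Pi\Lambda_y^{-1}).$$
We bound $\alpha$ and $t$ in terms of $D$, and then solve for $D$.

*Bounding $\alpha$.* Since $|\rho|\le1$, Jensen's inequality gives $\|\Lambda_y^{-1}v\|^2_{\Gamma_m}\le\omega D$. Write $v=\hat y+\Pi\Delta+(I-\Pi)\Delta$ and use Lemma 2:
$$\alpha^2\le|\langle\hat y,\Lambda_y^{-1}v\rangle|+2m\|\Pi\Lambda_y^{-1}v\|+\frac{3m}\kappa\alpha\le3\sqrt{\omega D}+\frac{3m}\kappa\alpha .$$
Thus $\alpha^2\le6\sqrt{\omega D}+9m^2/\kappa^2$.

*Bounding $t$.* Let $L$ be the pseudoinverse of $\Pi\hat\Sigma\Pi$. Then $L\hat\Sigma=\Pi$, and both the norm and the rank of $L$ are at most $k$. By (2),
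$$\mathbb E_{\mu_E}\|Ly\|^2\le\operatorname{tr}\big(L(\hat\Sigma+I/k)L\big)\le2k^2 .$$
Now decompose
$$t=\operatorname{tr}\big(L(\hat\Sigma-\Sigma)\Lambda_y^{-1}\Pi\big)+\mathbb E_{\mu_E}\langle Ly,\Pi\Lambda_y^{-1}y\rangle .$$
The first term is at most $k\|\hat\Sigma-\Sigma\|_F\|\Lambda_y^{-1}\Pi\|_F\le\sqrt t$. In the second term, the integrand is at most $k$, so $\mu_E-\rho$ contributes at most $km=\kappa^2$. Since $\langle\rho,\|\Pi\Lambda_y^{-1}y\|^2\rangle\le\omega D/m^2$, Cauchy–Schwarz bounds the contribution of $\rho$ by $k\sqrt{2\omega D}/m$. Using $\sqrt t\le(1+t)/2$, we get
$$t\le1+2\kappa^2+3\kappa^2\sqrt{\omega D}/m^2 .$$

*Solving for $D$.* Since $\|\hat y\|_{\Lambda_y^{-1}}\le\alpha+2m$,
$$D\le m^2+(\alpha+2m)^2+m^2t\le C\kappa^2\big(m^2+\sqrt{\omega D}\big)\le C\kappa^2m^2+Cm\sqrt D .$$
Hence $D\le C\kappa^2m^2$ and $\sqrt{\omega D}\le Cm^2/\kappa^2$. It follows that $\alpha\le Cm/\kappa$ and $t\le C\kappa^2$. Finally, Jensen's inequality for the first term of (1) gives $\|\lambda(\rho)\|^2_{\Lambda^{-1}}\le\alpha^2+\omega$. ∎

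### A.4 Proof of Lemma 5 (planning)

Let $\alpha=\|\lambda\|_{\Lambda'^{-1}}$ and $\eta=\alpha+n^{-1/2}$. Goodness and Lemma 13 give $\Lambda\preceq C\ell\Lambda'$ with high probability, and then
$$\eta\le C\sqrt\ell\,\big(\|\lambda\|_{\Lambda^{-1}}+m/\kappa\big).$$
We also have $\|\lambda\|\le6$ and, by the definition of $c_i$,
$$\sum_{i\le2n}c_i^2\le\alpha^2,\qquad\Big\|\lambda-\sum_{i\le2n}c_i\varphi_i\Big\|=\|\Lambda'^{-1}\lambda\|\le\alpha .$$

Condition on the last state-action pairs of all $2n$ probes, before shuffling. The next states are then independent, with their laws under $P$. Let $\mathbb E_{i-1}$ condition also on the first $i-1$ shuffled indices, next states and initial states. For $i\le n$, more than $n$ indices remain, so $\mathbb E_{i-1}[c_i^2]\le\alpha^2/n$.

*Bias.* The vector $\chi_i=\mathbb E_{i-1}[c_i\varphi_i]$ is the average over the remaining indices. It is a martingale, with
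$$\chi_{i+1}-\chi_i=\frac{\chi_i-c_i\varphi_i}{2n-i}.$$
Fact 10 with $v=2\alpha/n$, together with $\|2n\chi_1-\lambda\|\le\alpha$, gives $\|2\chi_i-\lambda/n\|\le C\ell\alpha/n$ for all $i\le n$. Define
$$\bar f_i=\frac1n\Big(\lambda-\sum_x\nu[\lambda](x)\varphi(x,\pi_i)\Big).$$
Then $\mathbb E_{i-1}f_i-\bar f_i=\gamma\sum_x(M^\top(\lambda/n-2\chi_i))(x)\,\varphi(x,\pi_i)$, which has norm at most $CW\ell\alpha/n$.

*Noise.* We have $\|f_i\|\le7/n+2|c_i|$. Fact 10 thus applies with $v=C\eta$, both to $f_i-\mathbb E_{i-1}f_i$ and to its inner product with $\theta_i$. Adding the bias,
$$\Big\|\sum_i(f_i-\bar f_i)\Big\|+\Big|\sum_i\langle\theta_i,f_i-\bar f_i\rangle\Big|\le CW\ell\eta .$$

*Regret.* Fact 11 gives $\|\sum_if_i\|\le\sum_i\langle\theta_i,f_i\rangle+C\eta$. Therefore
$$R(\lambda,\pi)=\Big\|\sum_i\bar f_i\Big\|\le\sum_i\langle\theta_i,\bar f_i\rangle+CW\ell\eta=\langle\bar\theta,\lambda\rangle-\langle\nu[\lambda],U\rangle+CW\ell\eta .$$
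Since $\sum_a\rho(x,a)\le\nu^\star(x)$ and each $\pi_i$ is greedy over $\mathcal A\cup\{\bot\}$, we have $\langle\bar\theta,\lambda^\star\rangle-\langle\nu^\star,U\rangle\le0$. Subtract this quantity from the right-hand side and use $\nu[\lambda]-\nu^\star=\gamma M^\top(\lambda-\lambda^\star)$. ∎

### A.5 Proof of Lemma 6 (one round)

We first show that, for every $\lambda$ and $\pi$, with $R=R(\lambda,\pi)$,
$$\|\nu[\lambda]-\nu^\pi\|_1\le HWR,\qquad\|\lambda-\lambda^\pi\|\le HWR.\tag{5}$$
Let $\xi$ be the vector whose norm defines $R$, and let $P_\pi$ be the substochastic kernel of $\pi$. Then
$$\nu[\lambda]-\nu^\pi=\gamma P_\pi^\top(\nu[\lambda]-\nu^\pi)+\gamma M^\top\xi .$$
Hence $\|\nu[\lambda]-\nu^\pi\|_1\le\gamma HWR$, and $\|\lambda-\lambda^\pi\|\le(1+\gamma HW)R\le HWR$.

By (5), $\langle\nu^\star-\nu^\pi,V\rangle\le HWR-\gamma\langle MV,\lambda-\lambda^\star\rangle$. Combine this with Lemma 5. Since $\|F\|_\infty\le2$, replacing $\lambda^\star$ by $\lambda^\circ$ costs at most $CWm/\kappa$. We obtain
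$$\frac R2+\frac{\langle\nu^\star-\nu^\pi,V\rangle}{2HW}\le\langle\bar\theta-\gamma MF,\lambda-\lambda^\circ\rangle+CW\ell^{3/2}\big(\|\lambda\|_{\Lambda^{-1}}+m/\kappa\big).\tag{6}$$

The objects $F,\lambda,\lambda^\circ$ and $Q$ are fixed before the replay in step (c). Let $\Lambda''$ be the regularized covariance matrix of that replay. As before, $\Lambda\preceq C\ell\Lambda''$ with high probability. We have
$$\widehat{MF}-MF=-\Lambda''^{-1}MF+\Lambda''^{-1}\sum_j\varphi_j\epsilon_j,$$
where, given the state-action pairs, the $\epsilon_j$ are independent, centered and bounded by $2$. For a fixed matrix $L$, we have $\sum_j\|L\Lambda''^{-1}\varphi_j\|^2\le\operatorname{tr}(L\Lambda''^{-1}L^\top)$. Fact 10 then gives, with high probability,
$$\Big\|L\Lambda''^{-1}\sum_j\varphi_j\epsilon_j\Big\|\le C\ell^{3/2}\sqrt{\operatorname{tr}(L\Lambda^{-1}L^\top)}.\tag{7}$$

First take $L=(\lambda-\lambda^\circ)^\top$. The ridge bias in this direction is at most $2W\|\lambda-\lambda^\circ\|_{\Lambda''^{-1}}$, and $\|\lambda^\circ\|_{\Lambda^{-1}}\le Cm/\kappa$ by (3). So (6) also holds with $\widehat{MF}$ in place of $MF$. Since $CW\ell^{3/2}\le\beta$, the main inequality follows from
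$$\|\lambda\|_{\Lambda^{-1}}\le\Big\langle\frac{\Lambda^{-1}\lambda}{\|\lambda\|_{\Lambda^{-1}}},\lambda-\lambda^\circ\Big\rangle+\|\lambda^\circ\|_{\Lambda^{-1}} .$$

Next take $L=Q$. For $v\in\operatorname{range}Q$, the vector $\Lambda^{-1}v$ has zero hidden block and therefore equals $\Lambda_y^{-1}v$. Hence
$$\operatorname{tr}(Q\Lambda^{-1}Q)\le\operatorname{tr}(\Pi_m\Lambda_y^{-1})\le C_\star\kappa^2 .$$
By (7), $\|Qg\|\le1+2W+C\ell^{3/2}\kappa+\beta\le C\beta\kappa$. ∎

### A.6 Proof of Lemma 7 (extension)

Let $\xi\ge0$ solve $\xi=\mathbb 1_B\,\mathcal T\rho+\gamma\,\pi_E\circ P^\top\xi$, so that $|\xi|=H\,(\mathcal T\rho)(B)$. Set $\rho'=(\mathcal T\rho-\xi)_+$. This measure is at most $\mathcal T\rho$ and vanishes on $B$. Its mass is at least $|\mathcal T\rho|-|\xi|$, and $|\mathcal T\rho|\ge1-\gamma m$. By monotonicity,
$$\mathcal T\rho'\ge\mathcal T(\mathcal T\rho-\xi)=\mathcal T^2\rho-\gamma\,\pi_E\circ P^\top\xi\ge\mathcal T\rho-\xi .$$
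Since also $\mathcal T\rho'\ge0$, we conclude that $\mathcal T\rho'\ge\rho'$. ∎

## Appendix B. Proofs of the lower bounds

Both constructions have an initial state $x_0$, a good state $x_+$ and an absorbing bad state $x_-$. The reward is $1$ in $x_+$ and $0$ elsewhere. The vectors $\mathbf e_0,\mathbf e_+,\mathbf e_-$ and $\mathbf e_a$ are distinct coordinate vectors of $\mathbb R^{d_r}$.

### B.1 Proof of Theorem 8

Let $\mathcal A=\{\pm1\}^h$ and $\eta=8\varepsilon/H\le1/4$, and make $x_+$ absorbing. In instance $\xi\in\{\pm1\}^h$, action $a$ leads from $x_0$ to $x_\pm$ with probability $\frac12\pm\eta\langle a,\xi\rangle/h$. The features are
$$\varphi(x_0,a)=(\mathbf e_0,a/\sqrt h)/\sqrt2,\qquad\varphi(x_\pm,a)=(\mathbf e_\pm,0).$$
Writing $v_\pm=v(x_\pm)$, we may take
$$Mv=\Big(\tfrac{v_++v_-}{\sqrt2}\mathbf e_0+v_+\mathbf e_++v_-\mathbf e_-,\ \sqrt{2/h}\,\eta(v_+-v_-)\xi\Big),$$
so Assumption 1 holds with $W=3$. The expert plays $\xi$, and its law of $y$ does not depend on $\xi$.

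Flipping one coordinate of $\xi$ changes the first transition by at most
$$\frac{(2\eta/h)^2}{3/16}\le\frac{22\eta^2}{h^2}$$
in relative entropy, and changes no other transition. Since $K\le h^2/(44\eta^2)$, the chain rule and Pinsker's inequality show that the two laws of the interaction are within total variation $1/2$.

For uniform $\xi$, the first action of the output policy therefore disagrees with $\xi$ in each coordinate with probability at least $1/4$. Each disagreement costs $2\gamma H\eta/h$. The expected suboptimality is thus at least $\gamma H\eta/2\ge2\varepsilon$. ∎

### B.2 Proof of Theorem 9

By a volume comparison, a maximal $H^{-1/2}$-separated subset of the ball of radius $1/2$ in $\mathbb R^{h-1}$ has at least $(H/4)^{(h-1)/2}$ points. Take $A$ actions and assign a distinct such point $v_a$ to each. Define
$$\varphi(x_0,a)=\tfrac12(\mathbf e_0+\mathbf e_a,\,0),\qquad\varphi(x_-,a)=\tfrac12(\mathbf e_-,\,0),$$
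$$\varphi(x_+,a)=\tfrac12\Big(\mathbf e_+-\tfrac{1-\gamma}\gamma\mathbf e_a,\ \big(v_a,\|v_a\|^2\big)\Big).$$
These vectors have norm at most $1$. In instance $a^\star$, the next state is $x_+$ with probability $\langle\varphi,\theta\rangle$, and $x_-$ otherwise, where
$$\theta=2\Big(\mathbf e_{a^\star}+\tfrac{1-\|v_{a^\star}\|^2}\gamma\mathbf e_+,\ \tfrac1\gamma\big(2v_{a^\star},-1\big)\Big).$$
This probability is $0$ from $x_-$, and it is $\mathbb 1\{a=a^\star\}$ from $x_0$. From $x_+$, it equals
$$\frac{1-\|v_a-v_{a^\star}\|^2}\gamma-\frac{1-\gamma}\gamma\,\mathbb 1\{a=a^\star\}.$$
This is $1$ for $a=a^\star$. For other actions it lies in $[0,1]$, since $1-\gamma\le\|v_a-v_{a^\star}\|^2\le1$. Moreover, $\|\theta\|\le8$ and
$$Mf=2f(x_-)(\mathbf e_0+\mathbf e_++\mathbf e_-)+(f(x_+)-f(x_-))\theta,$$
so Assumption 1 holds with $W=20$.

The expert always plays $a^\star$ and obtains the optimal return $\gamma H$. Its occupancy is $1-\gamma$ at $x_0$ and $\gamma$ at $x_+$. The terms in $\mathbf e_{a^\star}$ cancel, leaving
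$$y_E=\tfrac12\big((1-\gamma)\mathbf e_0+\gamma\mathbf e_+\big),$$
which does not depend on $a^\star$.

Draw $a^\star$ uniformly. Until the learner plays $a^\star$ in $x_0$, each episode only rules out one action. Counting the first action of the output policy as one more guess, that action equals $a^\star$ with probability at most $(K+1)/A\le1/2$. Every other first action has return zero, so the expected suboptimality is at least $\gamma H/2\ge H/4$. ∎

## Appendix C. Technical tools

**Fact 10** (Pinelis, 1994, Theorem 3.4). Let $(\xi_i)$ be martingale differences in a Euclidean space, with $\|\xi_i\|\le v$ and $\sum_i\mathbb E_{i-1}\|\xi_i\|^2\le v^2$ almost surely. Then
$$\mathbb P\Big[\max_j\Big\|\sum_{i\le j}\xi_i\Big\|>tv\Big]\le2\exp\Big(-\frac{t^2}{2+2t/3}\Big).$$
In particular, all partial sums have norm at most $C\ell v$ with high probability.

**Fact 11** (see Orabona, 2019, Section 4.2). On a Euclidean ball of radius $r$, projected online gradient descent with step sizes $\sqrt2\,r\,(\sum_{j\le i}\|g_j\|^2)^{-1/2}$ has regret at most $3r(\sum_i\|g_i\|^2)^{1/2}$ on any sequence of linear losses $g_i$.

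**Fact 12** (Vaidya, 1996). Suppose that a convex subset of the centered ball of radius $r_1$ in $\mathbb R^p$ contains a ball of radius $r_0$. Given a separation oracle for it, the volumetric cutting-plane method finds one of its points within $\mathcal O(p\log(2pr_1/r_0))$ queries, using $\mathrm{poly}(p)$ operations per query.

The last tool is a matrix Chernoff bound with no dimension factor. We include the standard proof.

**Lemma 13.** Let $\varphi_1,\dots,\varphi_n$ be adapted vectors with $\|\varphi_i\|\le1$ and $n\le e^\ell$. Let $Y=\sum_i\varphi_i\varphi_i^\top$ and $\bar Y=\sum_i\mathbb E_{i-1}[\varphi_i\varphi_i^\top]$. With probability at least $1-2e^{-\ell}$,
$$Y\preceq2\bar Y+5\ell I\qquad\text{and}\qquad\bar Y\preceq2Y+5\ell I .$$

*Proof.* For $s=\pm1$ and a random matrix $0\preceq X\preceq I$, we have $\log\mathbb Ee^{sX}\preceq(e^s-1)\mathbb EX$. Lieb's theorem gives $\mathbb E\operatorname{tr}e^{L+sX}\le\operatorname{tr}e^{L+\log\mathbb Ee^{sX}}$ for fixed symmetric $L$ (Tropp, 2012, Corollary 3.3). Iterating, $B=sY-(e^s-1)\bar Y$ satisfies $\mathbb E\operatorname{tr}e^B\le\operatorname{tr}I$. Therefore
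$$\mathbb E\operatorname{tr}(e^B-I-B)\le(e^s-1-s)\,\mathbb E\operatorname{tr}Y\le n .$$
The matrix $e^B-I-B$ is positive semidefinite, so Markov's inequality gives
$$\mathbb P[\lambda_{\max}(B)\ge3\ell]\le\frac n{e^{3\ell}-1-3\ell}\le e^{-\ell}.$$
The choices $s=1$ and $s=-1$ give the two claims. ∎
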